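# Dynamic Collective Choice: Social Optima and Convergence Rates for Arbitrary Coupling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents with linear dynamics must split among finitely many destinations, and their quadratic running costs are coupled through the mean state. Salhab, Le Ny and Malhamé proved that mean field strategies are asymptotically socially optimal when a coupling matrix $L$ is positive semidefinite. We treat every coupling matrix and every horizon. With random tie breaking, a fixed point minimizing an explicit potential always exists. If the initial law does not charge quadrics, these are exactly the fixed points whose strategies are asymptotically optimal. For i.i.d. agents with finite variance, their expected per agent loss is $O(N^{-1/2})$, and no decentralized strategy improves on it by more than $O(1/N)$. Under the quadric condition and a regularity condition on the basins of attraction, the loss is $O(N^{-\kappa/(2\kappa-2)})$, for $\kappa\ge2$, if and only if the potential grows at least like the $\kappa$-th power of the distance to its minimizer. We also find the leading term of the loss under such growth with $\kappa>2$. Without either condition, we find its exponent, down to the level $1/N$, whenever the initial states have moments of all orders. For every coupling with $L\not\succeq0$, each rate $N^{-\alpha}$ with $1/2\le\alpha<1$ occurs.

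## I. Introduction

Discrete choice theory describes how individuals select one of finitely many alternatives [2], possibly under the influence of their peers [3]. In the dynamic version introduced in [4], an agent expresses its choice by steering its state towards a destination. A fleet of robots that has to occupy several sites while keeping some cohesion is a typical example. Such a fleet has a common objective, and one would like to know how much it loses when each robot decides from its own data alone.

Huang, Caines and Malhamé [5] studied this question for linear quadratic costs by the Mean Field Games (MFG) method. Salhab, Le Ny and Malhamé [1] extended the analysis to collective choice. In their model, an agent pays for its distance to $Zx^{(N)}$, where $x^{(N)}$ is the mean state. Their main result [1, Theorem 6] says that the strategies generated by a mean field fixed point are asymptotically optimal, provided that the initial law does not charge quadrics and
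$$L=Z^TZ-Z-Z^T\succeq0 .$$
This condition excludes the basic cohesion model $Z=I$, for which $L=-I$. No rate is given, and for nonuniform populations a fixed point is obtained only under a smallness condition involving the horizon.

Our contribution is to remove the conditions on $L$ and on the horizon, and to determine the rate.

1. A fixed point minimizing a potential always exists (Theorem 3). Under the quadric condition, the limiting loss of any fixed point equals its excess potential (Theorem 4). This contains [1, Theorem 6].
2. For i.i.d. agents, the main result (Theorem 9) bounds the loss from above in terms of the growth of the potential. Under the quadric condition and a regularity condition on the basins, it gives a converse valid for all decentralized strategies. In particular, the loss is then $O(1/N)$ *if and only if* the potential grows quadratically.
3. Theorem 10 gives the leading term at intermediate rates, under the quadric condition. Theorem 11 gives the exponent, down to the level $1/N$, assuming only finite moments of all orders. For uniform Gaussian binary choice with equal terminal weights, the loss is $O(1/N)$, of order $N^{-2/3}$, or of order $N^{-1/2}$, according to two explicit numbers (Theorem 12).

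The closest later work is [6], which proves asymptotic optimality for a uniform collective choice model with congestion. Symmetry breaking in a noisy non-cooperative model is established in [7]. It is a known principle that cooperative problems converge to the global optimum of a limit problem [8], [9], and Theorem 4 is in that spirit. For nonconvex mean field control of diffusions, worst case rates for the value functions are obtained in [10], [11], and the rate $1/N$ is proved in [12] where the optimizer is unique and stable. Decentralized and centralized controls are compared under convexity in [13], [14], and randomized relaxations of aggregative problems are studied in [15]. We do not know of an earlier necessary and sufficient condition for a given rate in the present problem.

Several of our tools come from statistics. After a reduction, the loss is the bias of an empirical minimum, whose behavior at the scale $N^{-1/2}$ goes back to Shapiro [16]. Growth and variance conditions are a standard route to faster rates [17]–[19]. Lemma 6 combines Gaussian contraction [20] with offset symmetrization [21], and Theorem 10 uses the linearization method of [22]. The converse depends on the control structure. We show that a nearly optimal displacement of the mean path must change the costs of different agents by different amounts (Lemmas 7 and 8), which a central planner can exploit.

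Section II states the model. Section III bounds the centralized optimum. Section IV constructs the decentralized strategies and analyzes their loss. Section V treats binary choice, and Section VI concludes.

## II. Mathematical Model

We use the model of [1]. The agents have dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i(0)=x_i^0\in\mathbb R^n,\qquad u_i\in U=L_2([0,T],\mathbb R^m).\tag{1}$$
With $x^{(N)}=\frac1N\sum_ix_i$, the per agent social cost is
$$J_N(u)=\frac1N\sum_{i=1}^N\Big[\int_0^T\Big(\frac q2|x_i-Zx^{(N)}|^2+\frac{r_i}2|u_i|^2\Big)dt+\min_{1\le j\le l}\frac{M_{ij}}2|x_i(T)-p_j|^2\Big].\tag{2}$$
Here $q,T>0$ and $Z\in\mathbb R^{n\times n}$ are arbitrary. The destinations $p_j$ are distinct, which loses no generality since a repeated point can be kept with its smallest weight. We put $V_N=\inf_{u\in U^N}J_N(u)$.

The parameter $\theta=(A,B,r,M_1,\dots,M_l)$ lies in a compact set $\Theta$ on which $r,M_j>0$. We call $\xi=(x^0,\theta)$ the *type* of an agent and put $a(\xi)=1+|x^0|$. The empirical law of the types is $\mu_N$, and $\mu$ denotes the limiting law. We write $\nu\varphi=\int\varphi\,d\nu$ and assume throughout that $\mu(a^2)<\infty$. The variables $x^0$ and $\theta$ need not be independent. Positive constants $c,C$ may depend on the model, on $\mu$ and on the fixed point under study, but not on $N$.

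Let $H=L_2([0,T],\mathbb R^n)$, with norm $\|\cdot\|$, and let $Q=qL$ act pointwise on $H$. Since $I+L=(I-Z)^T(I-Z)$,
$$Q\succeq-qI.\tag{3}$$
Let $H_-$ and $H_+$ consist of the paths with values in the negative and positive spectral subspaces of $L$. The orthogonal projections onto them are $\Pi_-$ and $\Pi_+$, and $\Pi=\Pi_-+\Pi_+$. On $H_\pm$, the form $\pm\langle w,Qw\rangle$ is equivalent to $\|w\|^2$.

For an agent of type $\xi$ with control $u$ and state $x$, put
$$g_j(u,\xi)=\tfrac q2\|x\|^2+\tfrac r2\|u\|^2+\tfrac{M_j}2|x(T)-p_j|^2,\qquad g=\min_jg_j .$$
A *population* is a square integrable random pair $(\xi,u)$, and its cost is
$$\mathcal J=\mathbb Eg(u,\xi)+\tfrac12\langle\mathbb Ex,Q\,\mathbb Ex\rangle.\tag{4}$$
Expanding (2) shows that $J_N(u)$ is the cost of the population $(\xi_I,u_I)$, with $I$ uniform on $\{1,\dots,N\}$.

## III. Centralized Social Optimum

We bound the optimum by single agent problems. For $w\in H$, define
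$$f_j(w,\xi)=\min_{u\in U}\{g_j(u,\xi)+\langle Qw,x\rangle\},\qquad f=\min_jf_j.\tag{5}$$
As in [1, Lemma 3], the $j$-th problem is solved by the feedback $u=-r^{-1}B^T(\Gamma_jx+\beta_j)$, where
$$\begin{aligned}\dot\Gamma_j&=r^{-1}\Gamma_jBB^T\Gamma_j-\Gamma_jA-A^T\Gamma_j-qI,&\Gamma_j(T)&=M_jI,\\ \dot\beta_j&=(r^{-1}\Gamma_jBB^T-A^T)\beta_j-Qw,&\beta_j(T)&=-M_jp_j .\end{aligned}\tag{6}$$
Denote the optimal state by $x_j(w,\xi)$. This state and the costate $\Lambda=\Gamma_jx+\beta_j$ satisfy
$$\dot x=Ax-r^{-1}BB^T\Lambda,\qquad\dot\Lambda=-qx-A^T\Lambda-Qw.\tag{7}$$
The value $f_j$ is a polynomial of degree at most two in $x^0$, with gradient $\Lambda(0)$.

Let $\mathcal Bu$ be the state produced by $u$ from the origin, and let $\mathcal Eu=(\mathcal Bu)(T)$. Put
$$K_j^\theta=\mathcal B\,(rI+q\mathcal B^*\mathcal B+M_j\mathcal E^*\mathcal E)^{-1}\mathcal B^*,\qquad b_j(\xi)=x_j(0,\xi).$$
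Minimizing the quadratic functional in (5) gives
$$\begin{aligned}x_j(w,\xi)&=b_j(\xi)-K_j^\theta Qw,\\ f_j(w+e,\xi)-f_j(w,\xi)&=\langle Qe,x_j(w,\xi)\rangle-\tfrac12\langle Qe,K_j^\theta Qe\rangle .\end{aligned}\tag{8}$$
These quantities are continuous in $\xi$. The path $b_j$ is affine in $x^0$, with $\|b_j\|\le Ca$, and $0\le f_j(0,\xi)\le Ca^2$. Consequently
$$|f(w,\xi)-f(w',\xi)|\le C\big(a(\xi)+\|w\|+\|w'\|\big)\|w-w'\|.\tag{9}$$
The operator $\mathcal B$ has a bounded kernel, so the Hilbert–Schmidt norms $\|K_j^\theta\|_{HS}$ are bounded. Also $\|K_j^\theta\|\le\|\mathcal B\|^2/(r+q\|\mathcal B\|^2)$. Hence, for any horizon, there is $\eta>0$ with $0\preceq qK_j^\theta\preceq(1-\eta)I$ on $\Theta$.

For a type law $\nu$, define the *potential*
$$F_\nu(w)=\nu f(w,\cdot)-\tfrac12\langle w,Qw\rangle,\qquad F=F_\mu .$$
It depends only on $\Pi w$. At a fixed point, $F$ is the expression appearing in [1, Theorem 9]. Completing the square in (4) shows that every population with type law $\nu$ satisfies, for all $w\in H$,
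$$\mathcal J=F_\nu(w)+\mathbb E\big[g(u,\xi)+\langle Qw,x\rangle-f(w,\xi)\big]+\tfrac12\langle\mathbb Ex-w,Q(\mathbb Ex-w)\rangle.\tag{10}$$
The middle term is nonnegative and vanishes for best responses to $w$. In particular,
$$\mathcal J\ge F_\nu(\Pi_-\mathbb Ex+z)\qquad\text{for all }z\in H_+ .\tag{11}$$

**Lemma 1.** The following hold with constants $C,C_0$ that do not depend on the laws involved.

1. Let $(\xi,j)$ be a random type and destination, where $\xi$ has a law $\nu$ with $\nu(a^2)<\infty$, and let $\bar K=\mathbb EK_j^\theta$. Then $\|(I+\bar KQ)^{-1}\|\le C$. The equation $w=\mathbb Ex_j(w,\xi)$ has a unique solution. It is smooth, and $\|w^{(k)}\|_\infty\le C_0^{k+1}\nu a$ for all $k\ge0$.
2. For every population with type law $\nu$, there is a smooth $y\in H_-$ satisfying the same derivative bounds such that $\mathcal J\ge F_\nu(y+z)$ for all $z\in H_+$.

*Proof:* By (3), $I+\bar K^{1/2}Q\bar K^{1/2}\succeq\eta I$. Therefore
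$$(I+\bar KQ)^{-1}=I-\bar K^{1/2}(I+\bar K^{1/2}Q\bar K^{1/2})^{-1}\bar K^{1/2}Q$$
is uniformly bounded. The equation for $w$ reads $(I+\bar KQ)w=\mathbb Eb_j$, so $\|w\|\le C\nu a$. By (6) and (7), $\|(x,\Lambda)\|_\infty\le C(a+\|w\|)$. Since $w=\mathbb Ex$, repeated differentiation of (7) gives
$$\|(x,\Lambda)^{(k+1)}\|_\infty\le C\|(x,\Lambda)^{(k)}\|_\infty+C\,\mathbb E\|(x,\Lambda)^{(k)}\|_\infty .$$
At each step this bound justifies differentiating under the expectation. Induction proves the first statement.

For the second, let $j$ be the least index with $g(u,\xi)=g_j(u,\xi)$, and let $w$ be the path just constructed. Let $u'$ be the optimal control for $f_j(w,\xi)$ and $x'$ its state, so that $\mathbb Ex'=w$. With $e=\mathbb E(x-x')$,
$$\mathcal J-\mathbb Eg_j(u',\xi)-\tfrac12\langle w,Qw\rangle=\mathbb E\big[g_j(u,\xi)+\langle Qw,x\rangle-f_j(w,\xi)\big]+\tfrac12\langle e,Qe\rangle .$$
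The bracket is at least $\frac q2\|x-x'\|^2$. By Jensen's inequality and (3), the right side is nonnegative. Since $g\le g_j$, the population $(\xi,u')$ costs at most $\mathcal J$. Apply (11) to it and take $y=\Pi_-w$. ∎

## IV. Decentralized Social Optimum

### A. Mean Field Equation System

**Definition 1.** A *choice rule* for $w$ is a Borel map $\xi\mapsto\pi(\xi)$ into the probability vectors on $\{1,\dots,l\}$, supported on the indices with $f_j(w,\xi)=f(w,\xi)$. Its mean path is
$$G(w,\pi)=\int\sum_j\pi_j(\xi)\,x_j(w,\xi)\,d\mu(\xi).$$
A path $\bar x$ is a *fixed point* if $\bar x=G(\bar x,\pi)$ for some choice rule $\pi$. In the associated profile $\hat u$, each agent independently draws $j$ from $\pi(\xi_i)$ and applies the feedback given by (6) with $w=\bar x$.

When ties have measure zero, these are the fixed points and strategies of [1].

The function $f(\cdot,\xi)$ is an infimum of affine functions, so $z\mapsto F(y+z)$ is strongly concave on $H_+$. It is continuous by (9). Let $z(y)$ be its unique maximizer, and define
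$$\mathcal Y=\{y\in H_-\text{ smooth}:\|y^{(k)}\|_\infty\le2C_0^{k+1}\mu a\ \text{ for all }k\ge0\},$$
$$\mathcal W=\{y+z(y):y\in\mathcal Y\},\qquad V=\inf_{\mathcal W}F,\qquad D=F-V .$$
Lemma 1 shows that every population with type law $\nu$ satisfies
$$\mathcal J\ge\inf_{\mathcal W}F_\nu\qquad\text{if }\nu a\le2\mu a.\tag{12}$$

**Lemma 2.** The set $\mathcal W$ is compact. For $0<\epsilon\le1$, it has an $\epsilon$-net with at most $\exp(C\log^2(2/\epsilon))$ points. Every $w\in\mathcal W$ has a choice rule $\pi^w$ such that
$$\Pi_+\big(G(w,\pi^w)-w\big)=0,\qquad\big\|Q\big(G(w,\pi^w)-w\big)\big\|^2\le CD(w).\tag{13}$$

*Proof:* The set $\mathcal Y$ is compact by the Arzelà–Ascoli theorem. Each of its elements is within $C2^{-k}$ of its Taylor polynomial of degree $k$. Taking $k$ of order $\log(2/\epsilon)$ and covering a ball of dimension $n(k+1)$ gives the net bound for $\mathcal Y$.

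By (8), $F(y+z)\le C+C\|z\|-c\|z\|^2$ and $F(y)\ge-C$ for $y\in\mathcal Y$. Thus $z(\cdot)$ is bounded on $\mathcal Y$. For $z=z(y)$ and $z'=z(y')$, strong concavity and (9) give
$$c\|z-z'\|^2\le F(y+z)-F(y+z')+F(y'+z')-F(y'+z)\le C\|y-y'\| .$$
This Hölder estimate transfers compactness and the net bound to $\mathcal W$.

Fix $w\in\mathcal W$. Its choice rules form a weakly compact convex subset of $L_2(\mu;\mathbb R^l)$, on which $G(w,\cdot)$ is linear and continuous. Hence the set $\mathcal M$ of the paths $\Pi_+(G(w,\pi)-w)$ is closed and convex. By (8) and dominated convergence, the one-sided derivative of $F$ at $w$ in a direction $e\in H_+$ is $\min_{v\in\mathcal M}\langle Qe,v\rangle$. This number is nonpositive, by the definition of $z(y)$. Let $e$ minimize $\langle v,Qv\rangle$ over $v\in\mathcal M$. The projection inequality gives $\langle Qe,v\rangle\ge\langle Qe,e\rangle$ on $\mathcal M$, so $e=0$. This proves the first part of (13).

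The population following this rule costs at least $V$, by (12). By (10), it costs at most $F(w)-c\|\Pi_-(G(w,\pi^w)-w)\|^2$. The second part follows. ∎

**Theorem 3.** For every $Z$ and $T$, each fixed point satisfies $\Pi\bar x\in\mathcal W$, and hence $F(\bar x)\ge V$. Call it *optimal* if $F(\bar x)=V$. Optimal fixed points exist, and their projections $\Pi\bar x$ are exactly the minimizers of $F$ on $\mathcal W$. If $L\succeq0$, every fixed point is optimal.

*Proof:* For a fixed point, Lemma 1 gives $\Pi_-\bar x\in\mathcal Y$. Its population costs $F(\bar x)$ by (10), so (11) gives $\Pi_+\bar x=z(\Pi_-\bar x)$.

The continuous function $F$ attains its minimum on $\mathcal W$. For any minimizer $w$, put $\bar x=G(w,\pi^w)$. Then $Q\bar x=Qw$ by (13). Thus $\bar x$ and $w$ have the same best responses, and $\bar x$ is an optimal fixed point with $\Pi\bar x=w$.

If $L\succeq0$, then $\mathcal W$ is a single point. ∎

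### B. Asymptotic Social Optimum

**Assumption 1.** For almost every $\theta$, the conditional law of $x^0$ gives measure zero to the zero set of every nonzero polynomial of degree at most two.

**Assumption 2.** The types are deterministic, $\mu_N\to\mu$ weakly, and $\sup_N\mu_N(a^2)<\infty$.

**Remark 1.** These are the distributional hypotheses of [1, Theorem 6]. We state the convergence for the joint law of $(x^0,\theta)$, which is how it is used in [1, Lemma 5].

Assumption 1 makes ties negligible, because $f_j-f_k$ is never constant in $x^0$ for $j\ne k$. Indeed, if $M_j\ne M_k$, uniqueness in (6) gives $\Gamma_j(0)\ne\Gamma_k(0)$. If $M_j=M_k$, then $f_j-f_k$ is affine with gradient $M_j\Phi(p_k-p_j)\neq0$, where $\Phi$ is the transition matrix from $T$ to $0$ of the equation for $\beta_j$.

**Theorem 4.** Under Assumptions 1 and 2, for every $Z$ and $T$, the profile associated with any fixed point $\bar x$ satisfies
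$$\lim_{N\to\infty}\big(J_N(\hat u)-V_N\big)=F(\bar x)-V .$$
It is therefore asymptotically socially optimal if and only if $\bar x$ is optimal.

*Proof:* By Assumption 2, $a$ is uniformly integrable with respect to the measures $\mu_N$. Skorokhod's representation and Vitali's theorem then give $\mu_N\varphi\to\mu\varphi$ for every real or $H$-valued $\varphi$ that is $\mu$-almost everywhere continuous and bounded in norm by $Ca$.

Put $c_N=(\mu_N-\mu)f(0,\cdot)$. Taking $\varphi=f(w,\cdot)-f(0,\cdot)$ shows that $F_{\mu_N}(w)-c_N\to F(w)$. By (9), the convergence is uniform on $\mathcal W$. Since $\mu_Na\to\mu a$, inequality (12) gives $V_N-c_N\ge V-o(1)$.

The best response path is continuous at every type without a tie, so the mean state under $\hat u$ converges to $\bar x$. By (10), $J_N(\hat u)-c_N\to F(\bar x)$. Applying this to an optimal fixed point gives $V_N-c_N\to V$, and the result follows. ∎

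### C. Rate of Convergence

The next assumption replaces Assumption 2 for the rest of the paper.

**Assumption 3.** The types $\xi_1,\xi_2,\dots$ are independent with law $\mu$.

A profile is *decentralized* if each $u_i$ is a measurable function of $\xi_i$ and of a random element independent of the types. The functions may depend on $i$ and $N$, and the random element may be shared. Fix an optimal fixed point $\bar x^*$, with profile $\hat u$, and define the losses
$$\Delta_N=\inf_{u\text{ decentralized}}\mathbb E[J_N(u)-V_N],\qquad\hat\Delta_N=\mathbb E[J_N(\hat u)-V_N].$$
Put $w^*=\Pi\bar x^*$. For $w\in\mathcal W$, let
$$\delta(w)=\|w-w^*\|,\qquad\varphi_w=f(w,\cdot)-f(w^*,\cdot),\qquad\sigma(w)^2=\operatorname{Var}_\mu\varphi_w .$$
By (9), $|\varphi_w|\le Ca\,\delta(w)$. For a nonempty compact set $S\subset\mathcal W$, define
$$\rho_N(S)=\mathbb E\max_{w\in S}\big[(\mu-\mu_N)\varphi_w-D(w)\big]=V-\mathbb E\min_SF_{\mu_N}.$$

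**Lemma 5.** We have $\hat\Delta_N\le\Delta_N+C/N$. Moreover, for every nonempty finite $S\subset\mathcal W$,
$$\rho_N(S)-\frac{C\log(2|S|)}N\le\Delta_N\le\hat\Delta_N\le\rho_N(\mathcal W)+\frac CN ,\tag{14}$$
where $C$ does not depend on $S$.

*Proof:* *Decentralized cost.* By (10) and independence, $\mathbb EJ_N(\hat u)\le V+C/N$.

Now take any decentralized profile of finite expected cost and condition on its random element, so that the agents become independent. The population $(\xi_I,u_I)$, with both $I$ and the types random, has type law $\mu$. Its cost $\mathcal J$ is at least $V$ by (12), and at least $\frac q2\mathbb E\|x_I-\mathbb Ex_I\|^2$ by (3). Hence
$$\begin{aligned}\mathbb EJ_N(u)&=\mathcal J+\frac1{2N^2}\sum_i\mathbb E\langle x_i-\mathbb Ex_i,Q(x_i-\mathbb Ex_i)\rangle\\&\ge\mathcal J-\frac q{2N}\mathbb E\|x_I-\mathbb Ex_I\|^2\ \ge\ \Big(1-\frac1N\Big)V .\end{aligned}$$
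Thus both $\Delta_N$ and $\hat\Delta_N$ equal $V-\mathbb EV_N+O(1/N)$.

*Lower bound on $V_N$.* If $\mu_Na\le2\mu a$, then $V_N\ge\min_{\mathcal W}F_{\mu_N}$ by (12). Otherwise, Lemma 1 with $z=0$ and (9) give $V_N\ge F_{\mu_N}(w^*)-C(\mu_Na)^2$. On this second event, $\mu_Na\le2(\mu_Na-\mu a)$. The correction term therefore has expectation at most $C\operatorname{Var}_\mu(a)/N$. This proves the last inequality in (14).

*Upper bound on $V_N$.* For each $w\in S$, let the agents independently follow $\pi^w$. Let $x_i^w$ be their states, and put $e_w=\frac1N\sum_ix_i^w-G(w,\pi^w)$. By (10) and (13),
$$V_N\le\min_SF_{\mu_N}+C\max_{w\in S}\|e_w\|^2 .$$
For fixed $v_i\in H$ and independent uniform signs $\varepsilon_i$, we have [24, Theorem 3.5]
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iv_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|v_i\|^2}\Big).$$
Since $\|x_i^w\|\le Ca(\xi_i)$, symmetrization and a conditional union bound yield
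$$\mathbb E\max_S\|e_w\|^2\le\frac4{N^2}\,\mathbb E\max_S\Big\|\sum_i\varepsilon_ix_i^w\Big\|^2\le\frac{C\log(2|S|)}N .$$
This proves the first inequality in (14). ∎

The next bound involves no covering number, although $\mathcal W$ may be infinite dimensional.

**Lemma 6.** For each Borel set $E$ of types, there is a random variable $Y\ge0$ with $\mathbb EY^2\le C\mu(a^21_E)/N$ and the following property. For every nonempty compact $S\subset\mathcal W$, every continuous $D':S\to\mathbb R$ and either sign,
$$\mathbb E\max_S\big[\pm(\mu-\mu_N)(\varphi_w1_E)-D'(w)\big]\le\mathbb E\max_S\big[Y\delta(w)-D'(w)\big].$$

*Proof:* Introduce an independent copy of the sample and uniform signs $\varepsilon_i$, and split $D'$ equally between the two samples. This bounds the left side by $\mathbb E\max_S[\frac2N\sum_i\varepsilon_i(\varphi_w1_E)(\xi_i)-D'(w)]$. A standard normal variable is a uniform sign times an independent modulus of mean $\sqrt{2/\pi}$. Jensen's inequality therefore gives the further bound $\mathbb E\max_S[X_w-D'(w)]$, where
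$$X_w=\frac{\sqrt{2\pi}}N\sum_i\gamma_i\,(\varphi_w1_E)(\xi_i)$$
and the $\gamma_i$ are independent standard normal variables. With further such variables $\gamma_{ij}$, put
$$\tilde X_w=\frac{\sqrt{2\pi}}N\sum_{i,j}\gamma_{ij}1_E(\xi_i)\big(f_j(w,\xi_i)-f_j(w^*,\xi_i)\big).$$
We have $|f(w,\xi)-f(w',\xi)|^2\le\sum_j|f_j(w,\xi)-f_j(w',\xi)|^2$. Given the types, the increments of $\tilde X$ thus have variances at least as large as those of $X$. The Sudakov–Fernique inequality [25, Theorem 2.2.3] states that, of two bounded Gaussian processes with equal means, the one with the larger increment variances has the larger expected supremum. We may therefore replace $X$ by $\tilde X$.

Define
$$(\tilde x,\tilde K)=\frac{\sqrt{2\pi}}N\sum_{i,j}\gamma_{ij}1_E(\xi_i)\big(x_j(w^*,\xi_i),K_j^{\theta_i}\big).$$
Since $\mathcal W$ is bounded, (8) gives $\tilde X_w\le Y\delta(w)$ with $Y=C(\|\tilde x\|+\|\tilde K\|_{HS})$. The summands are independent and centered in a Hilbert space, which gives the bound on $\mathbb EY^2$. ∎

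For a converse, we need to know that $\varphi_w$ fluctuates across agents.

**Lemma 7.** Under Assumption 1, if $\bar x$ and $\bar x'$ are fixed points and $f(\bar x,\cdot)-f(\bar x',\cdot)$ is almost surely constant, then $\bar x=\bar x'$.

*Proof:* Let $c_0$ be the constant. If a type chooses $j$ under $\bar x$ and $k$ under $\bar x'$, its initial state is almost surely a zero of the polynomial $f_j(\bar x,\cdot,\theta)-f_k(\bar x',\cdot,\theta)-c_0$. There are finitely many pairs $(j,k)$. By Assumption 1, for almost every type this polynomial vanishes identically. The two initial costates of that type are then equal.

Both families $(x,\Lambda)$ and $(x',\Lambda')$ solve (7), with $w=\mathbb Ex$ and $w=\mathbb Ex'$ respectively, from the same initial values. Hence $e(t)=\mathbb E|(x,\Lambda)(t)-(x',\Lambda')(t)|$ satisfies $e(t)\le C\int_0^te(s)\,ds$. Gronwall's lemma gives $e=0$. ∎

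To make this quantitative, we control the agents that are close to changing their choice. Define
$$\psi_j^\theta(t)=\mathbb E\big[a\,1\{0<f_j(w^*,\xi)-f(w^*,\xi)\le ta\}\,\big|\,\theta\big].$$
Call destination $j$ *used at $\theta$* if it is a best response to $w^*$ with positive conditional probability.

**Assumption 4.** There is $C$ such that, for almost every $\theta$ and every $j$, we have $\psi_j^\theta(t)\le Ct$ for all $t>0$. If $j$ is not used at $\theta$, then also $\psi_j^\theta(t)=o(t)$ as $t\to0$.

**Remark 2.** Suppose that $x^0$ is independent of $\theta$ and has a bounded positive density that decays faster than every power, such as a nondegenerate Gaussian density. Suppose also that each agent has $M_1=\dots=M_l$, and that no three destinations are collinear. Then Assumptions 1 and 4 hold for every $Z$, $T$ and parameter law.

Indeed, by Remark 1 the functions $f_j-f_k$, $k\ne j$, are affine, with gradients bounded away from zero. Summing over spherical shells shows that the integral of $a$ over $\{|f_j-f_k|\le ta\}$ is at most $Ct$. Over the intersection of two such sets with nonparallel gradients, it is $O(t^2)$. If $j$ is not used, the open polyhedron $\{f_j<f_k\ \forall k\ne j\}$ is empty. By the theorem of the alternative, some convex combination $\sum_{k\ne j}\lambda_k(f_j-f_k)$ is then a nonnegative constant. At least two weights are positive, and the corresponding gradients are nonparallel. On $\{f_j-f\le ta\}$, both corresponding functions satisfy $|f_j-f_k|\le ta/\lambda_k$. Thus $\psi_j^\theta(t)=O(t^2)$.

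**Lemma 8.** Under Assumptions 1 and 4, $\sigma(w)^2+D(w)\ge c\,\delta(w)^2$ on $\mathcal W$.

*Proof:* Otherwise there are $w_k\in\mathcal W$ with $\delta_k=\delta(w_k)>0$ and $\sigma(w_k)^2+D(w_k)=o(\delta_k^2)$. Any limit point has $D=\sigma=0$, so it equals $w^*$ by Theorem 3 and Lemma 7. Thus $\delta_k\to0$. Along a subsequence, $h_k=Q(w_k-w^*)/\delta_k$ converges weakly to some $h$.

Write $x_j^*=x_j(w^*,\xi)$, and let $j^*=j^*(\xi)$ be the almost surely unique choice under $w^*$. By (8) and dominated convergence, $\varphi_{w_k}/\delta_k\to\langle h,x^*_{j^*}\rangle$ in $L_2(\mu)$. Since $\sigma(w_k)=o(\delta_k)$, the limit is a constant $c_0$.

Each $\langle h,x_j^*\rangle$ is affine in $x^0$. By Assumption 1, for almost every $\theta$ it equals $c_0$ identically whenever $j$ is used at $\theta$. Weak convergence of $h_k$ implies convergence of the coefficients of these affine functions. Hence, for destinations $j,j'$ used at $\theta$,
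$$|\langle h_k,x_j^*-x_{j'}^*\rangle|\le\epsilon_k(\theta)\,a,\qquad\epsilon_k(\theta)\to0 .$$

If $\pi^{w_k}$ gives positive weight to some $j\ne j^*$, then (8) yields
$$0<f_j(w^*,\xi)-f(w^*,\xi)\le\delta_k|\langle h_k,x_j^*-x_{j^*}^*\rangle|+C\delta_k^2 .$$
The right side is always at most $C\delta_ka$. For fixed $\theta$, it is $o(\delta_k)a$ if $j$ is used. By Assumption 4, $\delta_k^{-1}\mathbb E[a(1-\pi_{j^*}^{w_k})\mid\theta]$ is therefore uniformly bounded and tends to zero. Dominated convergence gives $\mathbb E[a(1-\pi^{w_k}_{j^*})]=o(\delta_k)$.

Put $G_k=G(w_k,\pi^{w_k})$ and $\bar K=\mathbb EK_{j^*}^\theta$. The last estimate, (8) and (13) give
$$G_k-\bar x^*=-\bar KQ(w_k-w^*)+o(\delta_k)=-\bar KQ(G_k-\bar x^*)+o(\delta_k).$$
By Lemma 1, $G_k-\bar x^*=o(\delta_k)$. Using (13) again, $Q(w_k-w^*)=o(\delta_k)$. This is impossible, since $Q$ is bounded below on $H_-\oplus H_+$. ∎

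We can now state the main result. It involves the deterministic functions
$$\omega(s)=\max_{w\in\mathcal W}\big[s\,\delta(w)-D(w)\big],\qquad\bar\omega(s)=\sup_{t\ge s}\frac{s^2}{t^2}\,\omega(t).$$
The function $\omega$ is nondecreasing, and $0\le\omega(s)\le\bar\omega(s)\le Cs$.

**Theorem 9.** Let $Z$ and $T$ be arbitrary, and let Assumption 3 hold.

1. For all $N$,
$$\hat\Delta_N-\frac CN\le\Delta_N\le\hat\Delta_N\le C\,\bar\omega(N^{-1/2})+\frac CN .$$
In particular, $\hat\Delta_N=O(N^{-1/2})$ always, and $\hat\Delta_N=O(1/N)$ if $L\succeq0$.
2. Under Assumption 1, $\Delta_N=o(N^{-1/2})$ if the optimal fixed point is unique. Otherwise $\Delta_N\ge cN^{-1/2}$ for all large $N$.
3. Under Assumptions 1 and 4, for all $N$,
$$\Delta_N\ge c\,\omega(N^{-1/2})-\frac CN .$$
Consequently, for every $\kappa\ge2$,
$$\Delta_N=O\big(N^{-\frac{\kappa}{2\kappa-2}}\big)\iff\exists\,c>0:\ \ F(w)-V\ge c\,\|w-w^*\|^\kappa\ \text{ on }\mathcal W .\tag{15}$$
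The implication from right to left needs neither Assumption 1 nor Assumption 4.

*Proof:* Put $s=N^{-1/2}$.

*Part 1.* Take $E$ to be the set of all types in Lemma 6. Then
$$\rho_N(\mathcal W)\le\mathbb E\,\omega(Y)\le\bar\omega(s)\,\mathbb E\max(1,Y^2/s^2)\le C\bar\omega(s).$$
Now apply Lemma 5. If $L\succeq0$, then $\omega=0$.

*Part 2.* If the optimal fixed point is unique, $D$ vanishes only at $w^*$. By compactness, $\omega(t)/t=\max_{\mathcal W}[\delta-D/t]\to0$ as $t\to0$. Since $\omega(t)/t$ is bounded, $\bar\omega(s)=o(s)$.

Otherwise let $w=\Pi\bar x$, where $\bar x\ne\bar x^*$ is optimal. Then $D(w)=0$, and $\sigma(w)>0$ by Lemma 7. By the central limit theorem,
$$\rho_N(\{w^*,w\})=\mathbb E\big((\mu-\mu_N)\varphi_w\big)_+\sim\frac{\sigma(w)}{\sqrt{2\pi N}} .$$
Apply (14).

*Part 3.* Let $w$ attain $\omega(s)$, and let $R$ be a large constant. If $\delta(w)\le Rs$, then $\omega(s)\le R/N$ and the lower bound is trivial. Otherwise $D(w)\le s\delta(w)\le\delta(w)^2/R$. For $R$ large enough, Lemma 8 then gives $\sigma(w)\ge c\,\delta(w)$.

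The centered variable $(\mu\varphi_w-\varphi_w)/\delta(w)$ thus has variance bounded below, and it is dominated by $Ca\in L_2(\mu)$. Lindeberg's condition holds uniformly over such variables. Hence there are $c>0$ and $N_0$, independent of $w$, such that
$$\mathbb P\big((\mu-\mu_N)\varphi_w\ge s\,\delta(w)\big)\ge c\qquad\text{for }N\ge N_0 .$$
It follows that $\rho_N(\{w^*,w\})\ge c\,\omega(s)$, and (14) gives the lower bound. Increasing $C$ covers $N<N_0$.

Finally, put $\kappa'=\kappa/(\kappa-1)\in(1,2]$. If $D\ge c\delta^\kappa$, then $\omega(t)\le Ct^{\kappa'}$. Hence $\bar\omega(s)\le Cs^{\kappa'}$, and Part 1 gives the rate. Conversely, the rate and the lower bound give $\omega(t)\le Ct^{\kappa'}$ at the points $t=N^{-1/2}$. This extends to $t\le1$ by monotonicity, and to $t\ge1$ because $\omega(t)\le Ct$. Therefore
$$D(w)\ge\sup_{t>0}\big[t\,\delta(w)-Ct^{\kappa'}\big]=c\,\delta(w)^\kappa .\qquad∎$$

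### D. Asymptotic Form of the Loss

At intermediate rates, the leading term is given by the convex conjugate of the potential,
$$D^*(p)=\max_{w\in\mathcal W}\big[\langle p,w-w^*\rangle-D(w)\big].$$
Let $x^*(\xi)$ be the best response path to $\bar x^*$. Let $\zeta$ be the centered Gaussian element of $H$ with the same covariance as $x^*(\xi)$.

**Theorem 10.** Let Assumptions 1 and 3 hold, and suppose that $D\ge c\,\delta^\kappa$ on $\mathcal W$ for some $\kappa>2$. Then, with $\alpha=\kappa/(2\kappa-2)$,
$$\Delta_N=\mathbb E\,D^*\big(N^{-1/2}Q\zeta\big)+o(N^{-\alpha}).$$

*Proof:* Apply (14) to a $1/N$-net from Lemma 2. Together with (9), this gives $\Delta_N=\rho_N(\mathcal W)+O(N^{-1}\log^2N)$. The error is $o(N^{-\alpha})$ because $\alpha<1$.

*Localization.* Fix $R\ge1$, and put $r_N=RN^{1/2-\alpha}$ and $S_N=\{w\in\mathcal W:\delta(w)\le r_N\}$. For $\delta\ge r_N$,
$$Y\delta-c\delta^\kappa\le\frac{Y^2\delta^2}{4c\,\delta^\kappa}\le CY^2r_N^{2-\kappa}.$$
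Apply Lemma 6 on $\{w^*\}\cup\{\delta\ge r_N\}$. Since the maxima over this set and over $S_N$ are both nonnegative,
$$0\le\rho_N(\mathcal W)-\rho_N(S_N)\le CR^{2-\kappa}N^{-\alpha}.$$
Taking $Y=N^{-1/2}\|Q\zeta\|$ gives the same bound for the effect of restricting the maximum in $\mathbb ED^*(N^{-1/2}Q\zeta)$ to $S_N$.

*Linearization.* Let $E_N$ be the set of types for which the two smallest values $f_j(w^*,\xi)$ differ by at most $Cr_Na$. Choose $C$ so large that no other type changes its choice as $w$ ranges over $S_N$. Ties are negligible and $r_N\to0$, so $\mu(a^21_{E_N})\to0$.

Put $e=w-w^*$ and $\mathcal R_w=\varphi_w-\langle Qe,x^*\rangle$. Outside $E_N$, (8) gives $\mathcal R_w=-\frac12\langle Qe,K_{j^*}^\theta Qe\rangle$, and
$$\mathbb E\big\|(\mu-\mu_N)(K^\theta_{j^*}1_{E_N^c})\big\|_{HS}\le CN^{-1/2}.$$
On $E_N$, apply Lemma 6 to $\varphi_w$, with $D'=0$ and both signs. For the linear term, use $\mathbb E\|(\mu-\mu_N)(x^*1_{E_N})\|^2\le C\mu(a^21_{E_N})/N$. Altogether,
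$$\mathbb E\max_{S_N}|(\mu-\mu_N)\mathcal R_w|\le Cr_NN^{-1/2}\big(r_N+\mu(a^21_{E_N})^{1/2}\big)=o(N^{-\alpha}).$$
Thus $N^\alpha\rho_N(S_N)=\mathbb E\Psi_N(\zeta_N)+o(1)$, where $\zeta_N=\sqrt N(\mu-\mu_N)x^*$ and
$$\Psi_N(v)=N^\alpha\max_{w\in S_N}\big[N^{-1/2}\langle Qv,w-w^*\rangle-D(w)\big].$$

*Gaussian limit.* The functions $\Psi_N$ are Lipschitz with constant $CR$. By the central limit theorem in $H$, $\zeta_N$ converges in law to $\zeta$. Its second moments are bounded, so the convergence also holds in the 1-Wasserstein distance. Hence $\mathbb E\Psi_N(\zeta_N)-\mathbb E\Psi_N(\zeta)\to0$. Letting $R\to\infty$ completes the proof. ∎

Without Assumptions 1 and 4, we can still identify the exponent by using $\sigma$ in place of $\delta$. This covers initial laws with atoms and ties of positive probability. Let
$$\kappa_*=\inf\{\kappa\ge2:\ D\ge c\,\sigma^\kappa\text{ on }\mathcal W\text{ for some }c>0\}\in[2,\infty].$$

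**Theorem 11.** Let Assumption 3 hold, and suppose that $x^0$ has moments of all orders. Then
$$\limsup_{N\to\infty}\frac{\log(\Delta_N+1/N)}{\log N}=-\frac{\kappa_*}{2\kappa_*-2},$$
where the right side is $-1/2$ if $\kappa_*=\infty$.

*Proof:* Put $\omega_\sigma(s)=\max_{\mathcal W}[s\sigma-D]$ and fix $\epsilon>0$. We claim that, for $N\ge2$,
$$\omega_\sigma\big(\tfrac14N^{-1/2}\big)-CN^{\epsilon-1}\le\Delta_N\le\omega_\sigma\big(CN^{-1/2}\log N\big)+CN^{\epsilon-1}\log^2N .\tag{16}$$
Replacing $\varphi_w$ by $\varphi_w1\{a\le N^\epsilon\}$ changes $\rho_N(S)$ and $\sigma(w)$ by at most $C/N$. Let $T_w$ be $\mu-\mu_N$ applied to the truncated function. Then $|T_w|\le CN^\epsilon$.

Take a $1/N$-net as in Lemma 2. By Bernstein's inequality and a union bound, with probability at least $1-1/N$ every point of the net satisfies
$$T_w\le C\sigma(w)N^{-1/2}\log N+CN^{\epsilon-1}\log^2N .$$
With (9) and (14), this gives the upper bound in (16).

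For the lower bound, put $v^2=\mathbb ET_w^2$. Then $\mathbb ET_w^4\le3v^4+v^2b^2$, where $b=CN^{\epsilon-1}$. If $v\ge b$, Hölder's inequality gives $\mathbb E|T_w|\ge v^3/(\mathbb ET_w^4)^{1/2}\ge v/2$. Since $T_w$ is centered, in all cases
$$\mathbb E(T_w-D(w))_+\ge v/4-b-D(w).$$
Apply (14) with $S=\{w^*,w\}$ and maximize over $w$.

If $D\ge c\sigma^\kappa$, then $\omega_\sigma(s)\le Cs^{\kappa/(\kappa-1)}$. Since $\epsilon$ is arbitrary, the upper limit is at most $-\kappa/(2\kappa-2)$. Conversely, suppose that it is smaller than $-\kappa/(2\kappa-2)$ for some $\kappa>2$. For small $\epsilon$, (16) then gives $\omega_\sigma(s)\le Cs^{\kappa/(\kappa-1)}$, and $D\ge c\sigma^\kappa$ follows as in Theorem 9. Finally, the upper limit always lies in $[-1,-1/2]$, by Theorem 9. These three facts prove the formula. ∎

## V. Binary Choice

We apply the results to the setting simulated in [1, Section V], now with arbitrary $Z$. All agents have the same parameters, $l=2$, $M_1=M_2$, and $x^0$ has a density. Then $K_1=K_2=K$, the path $d=(b_1-b_2)/2$ does not depend on $x^0$, and
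$$X=\tfrac12\big(f_2(0,\xi)-f_1(0,\xi)\big)$$
is a nonconstant affine function of $x^0$.

Suppose that $X-\mathbb EX$ has an even continuous density $\psi$, strictly decreasing on $[0,\infty)$, such that
$$\psi(0)-\psi(t)\sim\psi_1|t|^{\kappa-2}\quad(t\to0),\qquad\psi_1>0,\quad\kappa>2 .$$
Every nondegenerate Gaussian initial law qualifies, with $\kappa=4$. Put $b=(b_1+b_2)/2$ and
$$w_0=(I+KQ)^{-1}\mathbb Eb,\qquad v=(I+KQ)^{-1}d,$$
$$h=\langle Qw_0,d\rangle-\mathbb EX,\qquad\chi=-\langle Qv,d\rangle,\qquad\chi_c=\frac1{2\psi(0)} .$$
The number $h$ measures the bias between the destinations, and $\chi$ measures the pressure to conform. The reduced problem below has the form of the models of Brock and Durlauf [3] and of Curie–Weiss in a random field. The anomalous critical fluctuations of the latter are studied in [23].

**Theorem 12.** In this setting, under Assumption 3, the following hold.

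1. If $h\ne0$ or $\chi<\chi_c$, then $\Delta_N=O(1/N)$.
2. If $h=0$ and $\chi=\chi_c$, then
$$\Delta_N\sim\frac{\kappa-1}\kappa\,k^{-\frac1{\kappa-1}}\;\mathbb E|\tau\gamma|^{\frac\kappa{\kappa-1}}\;N^{-\frac\kappa{2\kappa-2}} .$$
Here $\gamma$ is standard normal, $k=2\psi_1\chi_c^\kappa/(\kappa-1)$, and
$$\tau^2=\operatorname{Var}\big(\langle Qv,b\rangle-\chi\operatorname{sign}(X-\mathbb EX)\big)>0 .$$
For Gaussian initial states, the order is $N^{-2/3}$.
3. If $h=0$ and $\chi>\chi_c$, then $\Delta_N$ is of exact order $N^{-1/2}$, and $w_0$ is a fixed point that is not optimal.

*Proof:* Let $\phi$ be the inverse of $t\mapsto2\int_0^t\psi$. Comparing derivatives and values at $t=0$ gives
$$-\mathbb E|X-\mathbb EX-t|=-\mathbb E|X-\mathbb EX|+\min_{|\lambda|\le1}\Big[\lambda t+\int_0^\lambda\phi\Big].$$
By (8), $f=\frac12(f_1+f_2)-|X-\langle Qw,d\rangle|$. Put $\Sigma=Q+QKQ$ and $w_\lambda=w_0+\lambda v$, so that $\Sigma w_\lambda=Q(\mathbb Eb+\lambda d)$. Completing the square yields
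$$F(w)=\min_{|\lambda|\le1}\Big[P(\lambda)-\tfrac12\langle w-w_\lambda,\Sigma(w-w_\lambda)\rangle\Big],\tag{17}$$
where
$$P(\lambda)=P(0)+h\lambda-\frac\chi2\lambda^2+\int_0^\lambda\phi .$$
The form $\Sigma$ is uniformly positive on $H_+$. It is uniformly negative on $H_-$, by (3) and $qK\preceq(1-\eta)I$. We deduce two facts.

(a) *Every $w\in\mathcal W$ has a $\lambda$ with $F(w)\ge P(\lambda)+c\|w-\Pi w_\lambda\|^2$.* Take the minimizer in (17), and put $e_\pm=\Pi_\pm(w-w_\lambda)$. The function $F$ is differentiable, with gradient $-\Sigma(e_-+e_+)$ at $w$. This gradient is orthogonal to $H_+$. Hence
$$\langle e_-+e_+,\Sigma(e_-+e_+)\rangle=\langle e_-,\Sigma e_-\rangle-\langle e_+,\Sigma e_+\rangle\le-c\|e_-+e_+\|^2 .$$

(b) *Every $\lambda\in[-1,1]$ has a $w\in\mathcal W$ with $F(w)\le P(\lambda)-c\|w-\Pi w_\lambda\|^2$.* Apply Lemma 1 with destination 1 drawn independently with probability $(1+\lambda)/2$. This gives $y=\Pi_-w_\lambda\in\mathcal Y$. Take $w=y+z(y)$ in (17), noting that $w-\Pi w_\lambda\in H_+$.

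Thus $V=\min P$, and the minimizers of $F$ on $\mathcal W$ are the paths $\Pi w_\lambda$ with $\lambda$ minimizing $P$. By (a), if $P$ grows with some order at least two around a unique minimizer, then $D$ grows with that order around $w^*$. Note also that
$$P''(\lambda)=\frac1{2\psi(\phi(\lambda))}-\chi$$
increases strictly with $|\lambda|$.

*Case 1.* If $\chi<\chi_c$, then $P$ is strongly convex. If $h<0$, then $P(\lambda)<P(-\lambda)$ for $\lambda>0$. On $[0,1)$, the derivative $P'$ is strictly convex, starts at a negative value and tends to infinity. So $P$ has a unique minimizer, at which $P''>0$. The case $h>0$ is symmetric. In each case $D\ge c\delta^2$, and Theorem 9 applies.

*Case 2.* Here $P(\lambda)-V\sim k|\lambda|^\kappa/\kappa$ as $\lambda\to0$, and $P(\lambda)-V\ge c|\lambda|^\kappa$ on $[-1,1]$. So Theorem 10 applies. For $p\in\Pi H$, put $W_t(p)=\max_\lambda[\lambda\langle p,v\rangle-t(P(\lambda)-V)]$. In (b), we have $\|w-\Pi w_\lambda\|^2\le C(P(\lambda)-V)$. Facts (a) and (b) and Young's inequality therefore give, for $\epsilon>0$,
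$$W_{1+\epsilon}(p)-C\|p\|^2/\epsilon\le D^*(p)\le W_1(p)+C\|p\|^2 .$$
With $\kappa'=\kappa/(\kappa-1)<2$, we have as $s\to0$
$$s^{-\kappa'}W_t(sp)\to\frac1{\kappa'}(tk)^{-\frac1{\kappa-1}}|\langle p,v\rangle|^{\kappa'} .$$
For $t\ge1$, the left side lies between $0$ and $C\|p\|^{\kappa'}$. Take $p=Q\zeta$, use dominated convergence and let $\epsilon\to0$.

Since $x^*=b-KQw_0+\operatorname{sign}(X-\mathbb EX)\,d$, the variance of $\langle Q\zeta,v\rangle$ is $\tau^2$. It is positive, because $\chi\ne0$ and an affine function cannot take two different constant values on sets of positive Lebesgue measure.

*Case 3.* The function $P$ is even and $P''(0)<0$, so it has two opposite nonzero minimizers. Also $\Pi v\ne0$, since $\chi\neq0$. The optimal fixed point is therefore not unique, and Theorem 9 gives the order. Finally, $h=0$ means that the best responses to $w_0$ split evenly. Hence $w_0$ is a fixed point, and $F(w_0)=P(0)>V$. ∎

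**Corollary 13.** Fix $q$, $T$ and any $Z$ with $L\not\succeq0$. For every $\alpha\in[1/2,1)$, there is a uniform binary model with these $q,T,Z$ in which $\Delta_N$ is of exact order $N^{-\alpha}$. For $\alpha=1/2$, the model also has a fixed point whose strategies are not asymptotically socially optimal.

*Proof:* Let $e$ be a unit eigenvector of $L$ with a negative eigenvalue. Take $A=0$, $B=e$, $r=M_1=M_2=1$, and $p_1=-p_2=\varrho e$ with $\varrho>0$. Let $x^0$ have density proportional to $\exp(-|e^Tx|^{\kappa-2}-|x-ee^Tx|^2)$.

By symmetry, $h=0$. The paths $d$ and $v$ are nonzero, are proportional to $\varrho$, and take values in $\mathbb Re$. Thus $\chi=-\langle v,\Sigma v\rangle$ is a positive multiple of $\varrho^2$. The variable $X$ is a nonzero multiple of $\varrho\,e^Tx^0$, so $\chi_c$ is a positive multiple of $\varrho$. Hence $\chi=\chi_c$ at exactly one value of $\varrho$, and $\chi>\chi_c$ beyond it.

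As $\kappa$ ranges over $(2,\infty)$, the exponent $\kappa/(2\kappa-2)$ ranges over $(1/2,1)$. Apply Theorem 12. For the last assertion use Theorem 4, noting that an i.i.d. sample satisfies Assumption 2 almost surely. ∎

**Remark 3** (Role of the condition $L\succeq0$). By Theorems 3 and 9 and Corollary 13, the hypothesis $L\succeq0$ of [1] is necessary and sufficient for each of two guarantees to hold for all remaining data: that every fixed point is optimal, and that the loss is $O(1/N)$.

## VI. Conclusion

In the cooperative collective choice model, asymptotically optimal decentralized strategies exist for every coupling matrix and horizon, both for i.i.d. agents and under the distributional hypotheses of [1]. They come from a fixed point that minimizes the potential. For i.i.d. agents, they are optimal among decentralized strategies up to $O(1/N)$. Under Assumptions 1 and 4, each power rate between $N^{-1/2}$ (excluded) and $1/N$ is equivalent to a growth condition on the potential. We have not determined the terms of order $1/N$, nor the complexity of minimizing the potential with many destinations. It would also be of interest to extend the converse to agents with noisy dynamics.

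## References

[1] R. Salhab, J. Le Ny and R. P. Malhamé, "Dynamic collective choice: Social optima," arXiv:1606.05272, 2016.

[2] D. McFadden, "Conditional logit analysis of qualitative choice behavior," in *Frontiers in Econometrics*, Academic Press, 1974.

[3] W. A. Brock and S. N. Durlauf, "Discrete choice with social interactions," *Rev. Econ. Stud.*, vol. 68, 2001.

[4] R. Salhab, R. P. Malhamé and J. Le Ny, "A dynamic game model of collective choice in multi-agent systems," arXiv:1506.09210, 2015.

[5] M. Huang, P. E. Caines and R. P. Malhamé, "Social optima in mean field LQG control: Centralized and decentralized strategies," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] N. Toumi, R. Malhamé and J. Le Ny, "Social optima of a linear quadratic collective choice model under congestion," arXiv:2403.10612, 2024.

[7] A. A. Rezaei Lori and P. Grover, "Symmetry-breaking in a discrete-choice LQG mean field game," arXiv:2610.05730, 2026.

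[8] D. Lacker, "Limit theory for controlled McKean–Vlasov dynamics," *SIAM J. Control Optim.*, vol. 55, 2017.

[9] M. Fornasier, S. Lisini, C. Orrieri and G. Savaré, "Mean-field optimal control as Gamma-limit of finite agent controls," *European J. Appl. Math.*, vol. 30, 2019.

[10] S. Daudin, F. Delarue and J. Jackson, "On the optimal rate for the convergence problem in mean field control," *J. Funct. Anal.*, vol. 287, 2024.

[11] S. Munoz, "The optimal rate of convergence in mean field control via recoupled shadow flows," arXiv:2607.11062, 2026.

[12] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis, "Sharp convergence rates for mean field control in the region of strong regularity," arXiv preprint, 2023.

[13] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv preprint, 2023.

[14] A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane and V. Trovato, "Decomposition of convex high dimensional aggregative stochastic control problems," arXiv:2008.09827, 2020.

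[15] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

[16] A. Shapiro, "Asymptotic analysis of stochastic programs," *Ann. Oper. Res.*, vol. 30, 1991.

[17] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.

[18] P. L. Bartlett and S. Mendelson, "Empirical minimization," *Probab. Theory Related Fields*, vol. 135, 2006.

[19] H. Yang and M. Yuan, "Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization," arXiv:2611.25007, 2026.

[20] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.

[21] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

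[22] D. Pollard, "New ways to prove central limit theorems," *Econometric Theory*, vol. 1, 1985.

[23] J. M. G. Amaro de Matos and J. F. Perez, "Fluctuations in the Curie–Weiss version of the random field Ising model," *J. Stat. Phys.*, vol. 62, 1991.

[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[25] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
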